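# Causal peer effects from a single network: instrumental variables under monotone contagion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable methods for peer effects typically need many independent groups, or a network in which interference is weak at long range. Both conditions can fail when treatment take-up is contagious. We study groups of fixed size and bounded overlap, such as couples, inside one unobserved network of $n$ units, with randomized binary instruments and arbitrary unmeasured confounding. Take-up follows a monotone threshold model. Outcomes lie in $[0,1]$ and have variation at most $V$ along increasing sequences of treatment vectors; every monotone outcome satisfies this with $V=1$. Suppose the instrument adds to the take-up probability an amount that depends on neither the confounders nor the choices of others. Then a ratio of mixed differences identifies the population direct and spillover effects, defined at the realized conditions outside each group. For every exchangeable design that encourages a share of units bounded away from zero and one, we show that the minimax mean squared error is, up to constants, the sum of the $V$ largest point masses of the number of encouraged units. For fixed $V$, complete randomization admits no uniformly consistent estimator, and independent instruments give the rate $n^{-1/4}$. Drawing the encouragement probability once, uniformly from an interval, gives the rate $n^{-1/2}$, which no design can improve.

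## 1 Introduction

Encouragement experiments are a standard way to learn how one person's treatment affects those close to them. Vouchers, reminders and subsidies can be randomized even when account opening or vaccination cannot. Randomization matters because homophily and shared context confound observational comparisons between peers (Manski, 1993; Shalizi and Thomas, 2011).

Two difficulties remain after randomization. First, people copy each other's take-up, so one person's instrument moves other people's treatments. Second, couples and friendships belong to one connected population. In threshold models of adoption, a single additional adopter can start a cascade through most of that population (Granovetter, 1978; Kempe et al., 2003). The data then contain no independent replicates.

The literature offers two ways forward. The first assumes many groups that do not interact (Hudgens and Halloran, 2008). Instrumental variables (IVs) then identify effects among compliers (Kang and Imbens, 2016; DiTraglia et al., 2023; Vazquez-Bare, 2023) or give bounds (Acerenza et al., 2025). Luo et al. (2025) identify population direct and spillover effects in independent dyads, adapting the homogeneity conditions of Wang and Tchetgen Tchetgen (2018). They assume that neither member's instrument affects the other's treatment, and they leave networks beyond dyads as an open problem.

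The second works in one network and limits the strength of interference. Sävje et al. (2021) require most pairs of units to be free of interference dependence. Leung (2022) requires interference to decay with distance, and Hoshino and Yanagi (2024) use such decay for complier effects. Li and Wager (2022) require outcomes to be smooth in the share of treated neighbors. These conditions can all fail near a tipping point. Choi (2017) assumes monotonicity instead, and obtains one-sided confidence bounds for an attributable effect.

In this paper, we treat a single unobserved network with no sparsity, decay or smoothness condition. We assume monotone threshold take-up and outcomes of bounded variation. Under additive compliance, we identify population effects even when take-up is contagious within the group. We then find the minimax risk for every exchangeable design with overlap. It is determined by the distribution of the *number* of encouraged units. For standard designs and fixed variation, the effective sample size is one plus the standard deviation of this number. Hence a small change of design restores the parametric rate. To our knowledge, this characterization is new even under full compliance.

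Several ingredients come from earlier work. Mixed differences across instruments appear in Blackwell (2017), and products of IV weights under homogeneous compliance appear in Michael et al. (2024). Randomized saturations are ordinarily used to compare clusters (Baird et al., 2018), whereas we draw only one. Our upper bound uses the random chain argument of Lubell (1966). Its continuous counterpart, the formula of Russo (1981), underlies the effect decomposition of Hu et al. (2022). Our second-moment calculations resemble leave-one-out arguments (Rogers and Wagner, 1978). Our lower bound adapts the random monotone functions of Talagrand (1996).

Section 2 gives the model and the identification result. Section 3 gives the estimator and the matching risk bounds. Section 4 drops additive compliance, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Framework and notation

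Consider units $u\in[n]=\{1,\dots,n\}$ with instruments $Z\in\{0,1\}^n$ and treatments $D\in\{0,1\}^n$. We identify a binary vector $x$ with the set of its ones and write $|x|$ for their number. Let $K=|Z|$.

Before randomization, the analyst lists groups $S_1,\dots,S_M$. Each is an ordered set of $m$ units, an ego followed by peers, and has an outcome $Y_i$. Groups may overlap, but each unit belongs to at most $LM/n$ of them. Couples that partition the population have $m=L=2$. If the groups are all ties of a recorded graph, $L$ is twice the ratio of maximum to mean degree. The groups only define the estimands, and interference need not respect them. We write $\operatorname{ave}_i$ for $M^{-1}\sum_{i=1}^M$.

We condition throughout on all baseline characteristics $U$ of the population, measured or not. The groups and the unknown functions $p_u$ and $y_i$ below may depend on $U$ in any way compatible with the assumptions. This accommodates both homophily and contextual confounding. The remaining randomness comes from $Z$ and from independent shocks $\varepsilon_u$, each uniform on $(0,1)$.

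**Assumption 1 (Instrumental variables).**

(a) Randomization: $Z$ is independent of $\varepsilon$ and, given $K$, is uniform on the vectors with $K$ ones.

(b) Overlap: for a constant $\eta>0$, the event $\mathcal K=\{\eta n\le K\le(1-\eta)n\}$ has probability at least $1-1/n$.

(c) Exclusion: $Y_i=y_i(D)$ for a function $y_i:\{0,1\}^n\to[0,1]$.

**Assumption 2 (Monotone contagion).** The vector $D$ is the least solution of
$$
D_u=\mathbb I\{\varepsilon_u\le p_u(D_{-u},Z_u)\},\qquad u\in[n],\tag{1}
$$
where each $p_u$ takes values in $[0,1]$ and is nondecreasing in every argument.

The least solution is reached by starting with nobody treated and updating until no choice changes. Every unit may respond to every other unit, including the members of its own group.

Define the *variation* of a function $g$ on a binary cube by
$$
\|g\|_{\rm var}=\max\Big\{\sum_{l=1}^r|g(x^l)-g(x^{l-1})|:\ r\ge1,\ x^0\le x^1\le\dots\le x^r\Big\}.
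$$

**Assumption 3 (Bounded variation).** For a positive integer $V$, $\|y_i\|_{\rm var}\le V$ for all $i$.

An outcome that increases, or decreases, in all $n$ treatments satisfies this with $V=1$. An outcome that is arbitrary in its own group's treatments and increasing in the others satisfies it with $V=2m+1$. An arbitrary function of $V$ treatments also qualifies, and we need not know which treatments these are. Every outcome satisfies the assumption with $V=n$, and we allow $V$ to grow with $n$.

For $d\in\{0,1\}^m$, fix the treatments in $S_i$ at $d$ and take the least solution of (1) for the other units. Let $Y_i(d)$ be the resulting outcome, and put
$$
\mu(d)=\operatorname{ave}_i Y_i(d).
$$
For dyads, the direct and spillover effects are
$$
\Delta_{{\rm dte},d}=\mu(1,d)-\mu(0,d),\qquad \Delta_{{\rm ste},d}=\mu(d,1)-\mu(d,0),\qquad d\in\{0,1\}.
$$
For general $m$, let $\Delta$ denote any contrast of $\mu$ that switches one coordinate from zero to one.

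These effects average over all groups, whatever their compliance. If outcomes depend only on the group's own treatments, they are the finite-population versions of the estimands of Luo et al. (2025). Otherwise $Y_i(d)$ depends on the realized instruments and shocks outside $S_i$, like the assignment-conditional effects of Sävje et al. (2021). Some conditioning is unavoidable: if one unit's treatment switches all effects on or off, a single network reveals only one of the two states.

**Assumption 4 (Additive compliance).** For unknown constants $\delta_u\ge\underline\delta>0$,
$$
p_u(x,1)-p_u(x,0)=\delta_u\quad\text{for all }x\in\{0,1\}^{n-1}.
$$
The product $\gamma=\prod_{u\in S_i}\delta_u$ is the same for all groups.

This is a network version of the compliance homogeneity condition of Wang and Tchetgen Tchetgen (2018). It allows, for example, one value of $\delta_u$ for husbands and another for wives. If $\delta_u$ varies with a discrete measured covariate, the results apply to each stratum of groups. Baseline take-up, the strength of imitation and the treatment effects may all be confounded. The assumption neither implies nor follows from the covariance condition of Luo et al. (2025).

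For $a\in\{0,1\}^m$, let $D^i[a]$ be the treatment vector when $Z_{S_i}$ is set to $a$, with all shocks and all other instruments unchanged. Define
$$
w_i(d)=\sum_{a\in\{0,1\}^m}(-1)^{|a|+|d|}\,\mathbb I\{D^i[a]_{S_i}=d\}.
$$

**Theorem 1.** *Under Assumptions 1 and 2,*
$$
\sum_a(-1)^{|a|+|d|}\,\mathbb I\{D^i[a]_{S_i}=d\}\,y_i(D^i[a])=w_i(d)Y_i(d).\tag{2}
$$
*If Assumption 4 also holds, then $E\{w_i(d)\mid Z,\varepsilon_{-S_i}\}=\gamma$. Consequently, whenever the conditioning events have positive probability,*
$$
E\{Y_i(d)\mid Z_{-S_i}\}=\frac{\sum_a(-1)^{|a|}E\{Y_i\,\mathbb I(D_{S_i}=d)\mid Z_{S_i}=a,Z_{-S_i}\}}{\sum_a(-1)^{|a|}\operatorname{pr}(D_{S_i}=d\mid Z_{S_i}=a,Z_{-S_i})}.\tag{3}
$$

Differencing over a member's instrument cancels all values of that member's shock at which peers could sway the decision. Differencing over all $m$ instruments therefore leaves only groups in which every member follows the instrument. This is why no restriction on instrument spillover through take-up is needed.

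Formula (3) alone does not give an estimator, because we observe one assignment and the outcomes may be strongly dependent.

## 3 Estimation

### 3.1 Reduced-form means

Let $\kappa(V,b)$ be the largest probability that $K$ lies in a union of $V$ intervals of $b$ consecutive integers. In particular,
$$
\kappa_V=\kappa(V,1)=\text{the sum of the $V$ largest values of }\operatorname{pr}(K=k).
$$
Write $\pi_k(a)=\binom{n-m}{k-|a|}/\binom nk$ for the probability that $Z_{S_i}=a$ given $K=k$. Positive constants $c,C,n_0$, including those implicit in $\asymp$, depend only on $(m,L,\eta,\underline\delta)$.

For responses $R_i:\{0,1\}^n\to[0,1]$ to the instruments, define
$$
\bar R(a)=\operatorname{ave}_iR_i(a,Z_{-S_i}),\qquad 
\widehat R(a)=\operatorname{ave}_i\frac{\mathbb I(Z_{S_i}=a)}{\pi_K(a)}R_i(Z).
$$

**Theorem 2.** *Under Assumption 1(a,b), if $\|R_i\|_{\rm var}\le V$ for all $i$, then*
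$$
E\big[\{\widehat R(a)-\bar R(a)\}^2\,\mathbb I(\mathcal K)\big]\le C\kappa_V .
$$

To see the role of $K$, let a unit respond exactly when at least $k$ *other* units are encouraged. Its own instrument has no effect. Yet if $K=k$, the responders are precisely the unencouraged units, and the estimated effect is $-1$.

The proof shows that such tipping points must be scarce. Given $K=k$, the mean squared error is bounded by a constant times $1/n$ plus the average change in a response when one more random unit is encouraged near level $k$. These changes sum to at most $V$ over all levels. A design that spreads $K$ out is therefore unlikely to land on a bad level.

### 3.2 Minimax estimation

Motivated by (3), define
$$
\widehat A(d)=\operatorname{ave}_i\frac{(-1)^{|Z_{S_i}|+|d|}}{\pi_K(Z_{S_i})}\,\mathbb I(D_{S_i}=d)\,Y_i,
$$
and define $\widehat G(d)$ in the same way with $Y_i$ replaced by one. Let $\widehat\mu(d)$ be $\widehat A(d)/\widehat G(d)$ truncated to $[0,1]$, or zero if the denominator vanishes. This estimator uses no information on the network, on $V$ or on $\delta_u$.

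**Theorem 3.** *Under Assumptions 1–4, $E\{\widehat\mu(d)-\mu(d)\}^2\le C\kappa_V$ for every $d$.*

Let $\mathcal M_V$ be the set of all functions $(p_u,y_i)$ satisfying Assumptions 1(c) and 2–4 for the given groups. It includes full compliance. The next theorem covers every estimator and every design, exchangeable or not.

**Theorem 4.** *Let $Z$ have any distribution and be independent of $\varepsilon$. For $n\ge n_0$ and every integer $1\le b\le n$,*
$$
\inf_{\widehat\Delta}\sup_{\mathcal M_V}\operatorname{pr}\big(|\widehat\Delta-\Delta|\ge c\,b^{-1/2}\big)\ge c\,\kappa(V,b).
$$

**Corollary 1.** *Let $n\ge n_0$.*

*(a) For every design satisfying Assumption 1(a,b),*
$$
\inf_{\widehat\Delta}\sup_{\mathcal M_V}E(\widehat\Delta-\Delta)^2\asymp\kappa_V .
$$
*For every design whatsoever, this risk is at least $c\min(1,V/n)$.*

*(b) Draw $\Pi$ uniformly from a subinterval of $[1/4,3/4]$ of length $h\ge0$. Given $\Pi$, let the $Z_u$ be independent Bernoulli$(\Pi)$. Put $s=\sqrt n+nh$. Then $\kappa_V\asymp\min(1,V/s)$ and, for $n^{-1/2}\le x\le c$,*
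$$
\inf_{\widehat\Delta}\sup_{\mathcal M_V}\operatorname{pr}(|\widehat\Delta-\Delta|\ge x)\asymp\min\Big(1,\frac{V}{sx^2}\Big).
$$

*The corresponding contrast of $\widehat\mu$ attains both upper bounds.*

Table 1 lists three cases.

**Table 1.** Order of the minimax root mean squared error over $\mathcal M_V$.

| Design | Error | Uniformly consistent if and only if |
|---|---|---|
| Exactly half the units encouraged | $1$ | never |
| Independent fair coins | $\min(1,V^{1/2}n^{-1/4})$ | $V=o(\sqrt n)$ |
| Coins with one common probability drawn uniformly from $[1/4,3/4]$ | $\min(1,V^{1/2}n^{-1/2})$ | $V=o(n)$ |

Part (b) shows that the rate $n^{-1/4}$ is not caused by rare events. Under independent instruments, every estimator makes an error of this order with constant probability in some population with monotone outcomes. It also shows that Chebyshev's inequality has the correct order in this model. At the optimal rate, no estimator has uniformly Gaussian tails.

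### 3.3 Two special cases

The constants above are not optimized. For reduced-form means and disjoint groups, the cost of unknown interference has a simple explicit bound. Write $\pi^t(a)=t^{|a|}(1-t)^{m-|a|}$.

**Proposition 1.** *Suppose the groups are disjoint and $\|R_i\|_{\rm var}\le V$. Let $\Pi$ have a density bounded by $\bar\nu$, and let the $Z_u$ be independent Bernoulli$(\Pi)$ given $\Pi$. Put*
$$
\widetilde R(a)=\frac12+\operatorname{ave}_i\frac{\mathbb I(Z_{S_i}=a)}{\pi^\Pi(a)}\Big\{R_i(Z)-\frac12\Big\}.
$$
*Then*
$$
E\Big[\frac{\pi^\Pi(a)}{1-\pi^\Pi(a)}\{\widetilde R(a)-\bar R(a)\}^2\Big]\le\frac{1+V\bar\nu}{4M}.
$$

Without interference between groups, the worst case of the left side is $1/(4M)$. For $\Pi$ uniform on $[1/4,3/4]$, arbitrary monotone interference therefore at most triples it. Markov's inequality turns the bound into a finite-sample confidence interval for $\bar R(a)$.

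The least favorable populations in Theorem 4 have outcomes that depend on many treatments outside the group. If outcomes are local to the group, additive compliance makes contagion in take-up harmless under independent instruments.

**Proposition 2.** *Suppose Assumptions 1(c), 2 and 4 hold and $y_i(D)$ depends only on $D_{S_i}$. Let the $Z_u$ be independent Bernoulli$(t)$, independent of $\varepsilon$, with $\eta\le t\le1-\eta$. With $\pi^t$ in place of $\pi_K$ in the estimator, $E\{\widehat\mu(d)-\mu(d)\}^2\le C/n$.*

## 4 Extension to heterogeneous compliance

Theorem 2 does not use Assumption 4. It therefore also carries complier analyses from independent groups to a single network.

Call group $i$ *separable* if each member's treatment in $D^i[a]$ depends on $a$ only through that member's own coordinate. Let $\varphi$ be the fraction of groups that are not separable. Let $J_i=1$ if $D^i[a]_{S_i}=a$ for all $a$, and $J_i=0$ otherwise. Put $\bar J=\operatorname{ave}_iJ_i$. Let $\mu_{\rm co}(d)$ be the mean of $Y_i(d)$ over groups with $J_i=1$, or zero if there are none.

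**Proposition 3.** *Under Assumptions 1–3,*
$$
E\big[\bar J^{\,2}\{\widehat\mu(d)-\mu_{\rm co}(d)\}^2\big]\le C\{\kappa_V+E(\varphi^2)\}.
$$

Thus the same estimator recovers effects among complier groups when their share is bounded below and instruments rarely spill over within a group. Monotone contagion between groups remains unrestricted.

## 5 Conclusion

Under monotone threshold take-up, additive compliance and bounded outcome variation, one network suffices to estimate population direct and spillover effects at the parametric rate. The network need not be observed. For exchangeable designs with overlap and fixed $V$, the mean squared error can be of order $1/n$ uniformly if and only if no value of $K$ has probability of larger order than $1/n$.

The results have several limits. Additive compliance is strong, and without it we obtain only the reduced-form and complier results. The constants deteriorate with the group size. The guarantees average over the draw of $K$ and do not hold conditionally on it. Finally, the estimands concern an intervention on one group at the realized saturation. Unless outcomes are local to the group, they do not give the effect of treating everyone.

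# Supplementary Material

## S1 Preliminaries

We use three elementary facts and two lemmas.

First, suppose $0\le e(k)\le1$ and $\sum_ke(k)\le rV$ with $r\ge1$. Then
$$
E\,e(K)\le r\kappa_V.\tag{S1}
$$
Indeed, among functions with values in $[0,1]$ and sum at most $V$, the expectation is largest for the indicator of the $V$ largest atoms. Apply this to $e/r$. In particular, $\kappa_{3V}\le3\kappa_V$. Also $\kappa_V\ge\min\{1,V/(n+1)\}$, so terms of order $1/n$ can be absorbed into $C\kappa_V$. For the same reason we may assume $n\ge n_0$ in the upper bounds.

Second, let $h:\{0,1\}^{n'}\to[0,1]$. Let $v_h(l)$ be the average of $|h(x)-h(x\setminus u)|$ over the $l\binom{n'}l$ pairs with $u\in x$ and $|x|=l$. Then
$$
0\le v_h(l)\le1,\qquad\sum_{l=1}^{n'}v_h(l)\le\|h\|_{\rm var}.\tag{S2}
$$
The sum is the expected variation along the chain that adds the units in uniformly random order.

Third, $\widehat\mu$ minimizes $|\widehat A-t\widehat G|$ over $t\in[0,1]$. For any $G\ge0$ and $\mu\in[0,1]$, this gives
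$$
G|\widehat\mu-\mu|\le2\big(|\widehat A-G\mu|+|\widehat G-G|\big).\tag{S3}
$$
Indeed, $\widehat A-t\widehat G$ differs from $G(\mu-t)$ by at most the bracket, for every $t\in[0,1]$.

**Lemma S1.** *Under Assumption 2, the least solution is nondecreasing in $Z$ and nonincreasing in $\varepsilon$, also when some treatments are held fixed. Moreover, $y_i(D)=Y_i(D_{S_i})$.*

*Proof.* Let $\Gamma$ be the monotone map on the right side of (1). Its iterates from zero increase to the least solution. Induction on the iterates gives the first claim. It also shows that $D\le x$ whenever $\Gamma(x)\le x$.

Let $D'$ be the least solution outside $S_i$ with the group fixed at $D_{S_i}$. Since $D_{-S_i}$ solves that system, $x=(D_{S_i},D')\le D$. Outside $S_i$ we have $\Gamma(x)=x$, and inside $S_i$ we have $\Gamma(x)\le\Gamma(D)=x$. Hence $D\le x$, so $D=x$. ∎

**Lemma S2.** *Let $X_1,\dots,X_n$ be independent, and put $Q_S\Psi=\Psi-E(\Psi\mid X_{-S})$. If bounded functions $\Psi_i(X)$ satisfy $E(\Psi_i\mid X_{-S_i})=0$, then*
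$$
E(\operatorname{ave}_i\Psi_i)^2\le\operatorname{ave}_i\operatorname{ave}_jE(Q_{S_j}\Psi_i)^2\le\frac Ln\operatorname{ave}_i\sum_{u=1}^nE(Q_u\Psi_i)^2 .
$$

*Proof.* The $Q_S$ are commuting orthogonal projections, and $Q_{S_i}\Psi_i=\Psi_i$. Therefore
$$
E(\Psi_i\Psi_j)=E(Q_{S_j}\Psi_i\cdot Q_{S_i}\Psi_j)\le\tfrac12E(Q_{S_j}\Psi_i)^2+\tfrac12E(Q_{S_i}\Psi_j)^2 .
$$
Averaging gives the first inequality. The inequality of Efron and Stein (1981) gives $E(Q_S\Psi)^2\le\sum_{u\in S}E(Q_u\Psi)^2$. Each unit lies in at most a fraction $L/n$ of the groups, which gives the second. ∎

## S2 The proof of Theorem 1

The variable $Y_i(d)$ depends on neither $Z_{S_i}$ nor $\varepsilon_{S_i}$. By Lemma S1, $y_i(D^i[a])=Y_i(d)$ whenever $D^i[a]_{S_i}=d$. This proves (2).

Under Assumption 4, system (1) reads
$$
D_u=\mathbb I\{\theta_u\le p_u(D_{-u},0)\},\qquad\theta_u=\varepsilon_u-\delta_uZ_u,
$$
where $0\le p_u(\cdot,0)\le1-\delta_u$. Thus $D$ is a function of $\theta$. On $I_u^1=(-\delta_u,0)$, unit $u$ is treated whatever the others do. On $I_u^0=(1-\delta_u,1)$, it is untreated whatever they do.

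Let $\mathcal L_u^z$ be the law of $\varepsilon_u-\delta_uz$. Both laws are uniform on intervals of length one, so
$$
\mathcal L_u^1-\mathcal L_u^0=\mathrm{Leb}|_{I_u^1}-\mathrm{Leb}|_{I_u^0}.\tag{S4}
$$
Hence $E\{w_i(d)\mid Z,\varepsilon_{-S_i}\}$ is the integral of $\mathbb I(D_{S_i}=d)$ against
$$
\bigotimes_{u\in S_i}\big(\mathcal L_u^{d_u}-\mathcal L_u^{1-d_u}\big)=\bigotimes_{u\in S_i}\big(\mathrm{Leb}|_{I_u^{d_u}}-\mathrm{Leb}|_{I_u^{1-d_u}}\big).
$$
This signed measure is carried by $2^m$ boxes. The integrand is one on $\prod_uI_u^{d_u}$ and zero on the others. The integral is therefore $\prod_u\delta_u=\gamma$.

Now take expectations over $\varepsilon$ in (2) and use the independence of $Z$ and $\varepsilon$. The numerator of (3) equals $(-1)^{|d|}\gamma E\{Y_i(d)\mid Z_{-S_i}\}$, and its denominator equals $(-1)^{|d|}\gamma$. ∎

## S3 The proof of Theorem 2

Put $h_i(\cdot)=R_i(a,\cdot)$, a function on the subsets of $[n]\setminus S_i$ with variation at most $V$. Put $H_i=h_i(Z_{-S_i})$ and $\xi_i=\mathbb I(Z_{S_i}=a)/\pi_K(a)-1$. The estimation error is $\operatorname{ave}_i\xi_iH_i$.

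Condition on $K=k$ with $\eta n\le k\le(1-\eta)n$. Cancelling factorials shows that
$$
\binom{n-r}{l}\asymp\binom nk\qquad(0\le r\le2m,\ k-2m\le l\le k).\tag{S5}
$$
In particular, $|\xi_i|\le C$. Pairs of intersecting groups form at most a fraction $mL/n$ of all pairs. They contribute at most $C/n$ to the second moment.

*Step 1: a coupling.* Let $S_i$ and $S_j$ be disjoint. Draw $(Z_{S_i},Z_{S_j})$ from its law given $K=k$. Independently, order the other $n-2m$ units uniformly at random, and let $O_l$ be the set of the first $l$. Among these units, encourage $O_{k-|Z_{S_i}|-|Z_{S_j}|}$. This produces the correct law of $Z$.

The variables $H_i^0=h_i(O_{k-2m})$ and $H_j^0=h_j(O_{k-2m})$ are jointly independent of $(\xi_i,\xi_j)$. Also,
$$
E(\xi_i\xi_j)=\frac{\operatorname{pr}(Z_{S_j}=a\mid Z_{S_i}=a)}{\pi_k(a)}-1=O(1/n),
$$
because the ratio is a product of $m$ factors of the form $1+O(1/n)$. It follows that
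$$
E(\xi_i\xi_jH_iH_j)\le C\big(n^{-1}+E|H_i-H_i^0|+E|H_j-H_j^0|\big).\tag{S6}
$$

*Step 2: counting deletions.* Pass from $Z_{-S_i}$ to $O_{k-2m}$ by deleting one unit at a time. First delete the surplus units of the ordering, from last to first. Then delete the encouraged members of $S_j$. Each deletion is a pair $(x,u)$ with $u\in x\subseteq[n]\setminus S_i$ and $k-2m<|x|\le k$.

Fix such a pair. If $u\notin S_j$, it can occur only if $O_{l'}=x\setminus S_j$ with last element $u$, where $l'=|x\setminus S_j|\in(k-2m,k]$. By (S5), this has probability
$$
\frac1{l'\binom{n-2m}{l'}}\le\frac{C}{n\binom nk}.
$$
If $u\in S_j$, it can occur only if $O_{k-2m}=x\setminus S_j$, which has probability at most $C/\binom nk$. This second case arises for at most a fraction $L/n$ of the indices $j$.

Averaged over $j$, each pair therefore occurs with probability at most $C/\{n\binom nk\}$. By (S5), there are at most $Cn\binom nk$ pairs at each level $|x|=l$. The triangle inequality gives
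$$
\frac1M\sum_{j:\,S_j\cap S_i=\emptyset}E|H_i-H_i^0|\le C\sum_{r=0}^{2m-1}v_{h_i}(k-r).
$$

*Step 3: averaging over $K$.* Combining this with (S6) and its symmetric counterpart,
$$
E\{(\operatorname{ave}_i\xi_iH_i)^2\mid K=k\}\le\frac Cn+C\operatorname{ave}_i\sum_{r=0}^{2m-1}v_{h_i}(k-r).
$$
By (S1) and (S2), $E\{v_{h_i}(K-r)\mathbb I(\mathcal K)\}\le\kappa_V$ for each $i$ and $r$. The theorem follows. ∎

## S4 The proof of Theorem 3

Fix $d$ and let $g_i(x)=\mathbb I(x_{S_i}=d)y_i(x)$. Along an increasing chain, the indicator equals one on an interval. Hence $\|g_i\|_{\rm var}\le V+2\le3V$.

*Step 1: the instruments.* Condition on $\varepsilon$. By Lemma S1, the map $z\mapsto D(z,\varepsilon)$ sends chains to chains. So $R_i(z)=g_i\{D(z,\varepsilon)\}$ has variation at most $3V$. On $\mathcal K$ we have $\widehat A(d)=\sum_a(-1)^{|a|+|d|}\widehat R(a)$. Theorem 2 and (2) give
$$
E\big[\{\widehat A(d)-\operatorname{ave}_iw_i(d)Y_i(d)\}^2\,\mathbb I(\mathcal K)\big]\le C\kappa_V.\tag{S7}
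$$
This step does not use Assumption 4.

*Step 2: the shocks.* Let $\Psi_i=\{w_i(d)-\gamma\}Y_i(d)$. We claim that
$$
E\{(\operatorname{ave}_i\Psi_i)^2\,\mathbb I(\mathcal K)\}\le C\kappa_V.\tag{S8}
$$
By Theorem 1, $E(\Psi_i\mid Z,\varepsilon_{-S_i})=0$. Apply Lemma S2 to the shocks, conditionally on $Z$. The terms with $u\in S_i$ contribute at most $C/n$.

By (2), $\Psi_i$ is a combination, with coefficients in $[-1,1]$, of $2^m+1$ terms of the form $g(T)$. Here either $g=g_i$ and $T=D^i[a]$, or $g=y_i$ and $T$ is the treatment vector with the group fixed at $d$. In both cases $T$ is a function of $(Z_{-S_i},\varepsilon)$, and it depends on each unit $u\notin S_i$ only through $\theta_u$. For each such term, define
$$
e(k)=\frac1n\sum_{u\notin S_i}E\big[\{Q_ug(T)\}^2\mid K=k\big]\in[0,1]
$$
for $\eta n\le k\le(1-\eta)n$, and $e(k)=0$ otherwise. By (S1), it suffices to prove $\sum_ke(k)\le CV$.

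Let $g^*(x)$ be the largest variation of $g$ along a chain ending at $x$. Then $0\le g^*\le3V$, and
$$
|g(x')-g(x)|\le g^*(x')-g^*(x)\qquad(x\le x').
$$
Let $T^{u,1}$ and $T^{u,0}$ be the values of $T$ when $\theta_u$ lies in $I_u^1$ and $I_u^0$, respectively. They do not depend on $(Z_u,\varepsilon_u)$, and $T^{u,0}\le T\le T^{u,1}$.

Define the nondecreasing function $\Phi(z)=E_\varepsilon\,g^*\{T(z,\varepsilon)\}$ on subsets $z$ of $[n]\setminus S_i$. Since $g$ takes values in $[0,1]$,
$$
\begin{aligned}
E_\varepsilon\{Q_ug(T)\}^2&\le E_\varepsilon\{g(T)-g(T^{u,0})\}^2\\
&\le E_\varepsilon\{g^*(T^{u,1})-g^*(T^{u,0})\}
=\frac{\Phi(z\cup u)-\Phi(z\setminus u)}{\delta_u}.
\end{aligned}
$$
The last equality is (S4).

Let $\phi(l)\in[0,3V]$ be the mean of $\Phi$ over sets of size $l$. It is nondecreasing in $l$. For $z$ uniform on these sets,
$$
E\sum_{u\notin S_i}\{\Phi(z\cup u)-\Phi(z\setminus u)\}
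=l\{\phi(l)-\phi(l-1)\}+(n-m-l)\{\phi(l+1)-\phi(l)\}.
$$
Given $K=k$, the set $Z_{-S_i}$ has size between $k-m$ and $k$, and it is uniform given its size. Therefore
$$
e(k)\le\{\phi(k+1)-\phi(k-m-1)\}/\underline\delta .
$$
The sum over $k$ telescopes to at most $3(m+2)V/\underline\delta$. This proves (S8).

*Step 3: the ratio.* By (S7) and (S8), $E[\{\widehat A(d)-\gamma\mu(d)\}^2\mathbb I(\mathcal K)]\le C\kappa_V$. Taking $y_i\equiv1$ gives the same bound for $\widehat G(d)-\gamma$. Apply (S3) with $G=\gamma\ge\underline\delta^m$. Outside $\mathcal K$ the squared error is at most one, and this event has probability at most $1/n$. ∎

## S5 The proof of Theorem 4

Take full compliance, $p_u(x,z)=z$, so that $D=Z$. Let $u(i)$ be the member of $S_i$ whose treatment is switched in $\Delta$. We construct two priors on the outcome functions, both independent of the design.

Set
$$
c_1=\exp(-2^m),\qquad c_2=\frac{c_1^2}{4(1+L)},\qquad\alpha=\frac{c_2}4,\qquad b_0=\lceil\alpha^{-2}\rceil,
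$$
and assume $n\ge b_0$. Put
$$
b'=\max(b,b_0),\quad q=1/b',\quad\rho=1-q,\quad\ell=\lfloor\alpha\sqrt{b'}\rfloor\ge1,\quad\beta=1-\rho^\ell .
$$
Then $\beta\ge q\ge1/n$ and $\beta\ge\ell q/2\ge\alpha/(4\sqrt{b_0b})$.

*Step 1: the priors.* Choose $r\le\lceil V/2\rceil$ disjoint intervals, each of at most $b$ integers, whose union $\mathcal W$ satisfies $\operatorname{pr}(K\in\mathcal W)\ge\kappa(V,b)/2$. Let $k_1<\dots<k_r$ be their right endpoints. Let $v(k)$ be the first index $v$ with $k\le k_v$, or $r$ if there is none.

For each $v$, generate an independent random collection of subsets of $[n]$, called clubs. Each $A\subseteq[n]$ appears an independent Poisson number of times, with mean
$$
b'\rho^{k_v-n}\,q^{|A|}\rho^{n-|A|}.
$$
The number of clubs of collection $v$ inside a fixed set of size $k$ is then Poisson with mean
$$
\lambda_v(k)=b'\rho^{k_v-k}.
$$
Given that number, those clubs are independent, and each contains every element of the set independently with probability $q$.

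Let $F_u(x)=1$ if collection $v(|x\cup u|)$ has a club $A$ with $u\in A\subseteq x\cup u$, and let $F_u(x)=0$ otherwise. This function does not depend on $x_u$. Let the $B_u$ be independent Bernoulli$(\beta)$ variables, independent of the clubs. The two priors are
$$
P_0:\ y_i(x)=F_{u(i)}(x),\qquad
P_1:\ y_i(x)=\max\{F_{u(i)}(x),\,B_{u(i)}x_{u(i)}\}.
$$
Along an increasing chain, these binary functions can decrease only when the collection changes. This happens at most $r-1$ times, so their variation is at most $2r-1\le V$. Both priors are therefore supported on $\mathcal M_V$.

In Steps 2 and 3, condition on $Z=z$, where $k=|z|$ lies in the $v$th interval.

*Step 2: the data have nearly the same law.* Let $N$ be the number of clubs of collection $v$ inside $z$. It is Poisson with mean $\lambda_v(k)\ge b'\rho^{b'}\ge b'/4$.

Groups with the same $u(i)$ have the same outcome, so we may index the outcomes by units. Given $N$, the outcomes indexed by $u\in z$ are independent. Each is zero with probability $\rho^N$ under $P_0$, and with probability $(1-\beta)\rho^N=\rho^{N+\ell}$ under $P_1$.

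The outcomes indexed by $u\notin z$ involve only clubs that are not contained in $z$. They are independent of the previous outcomes and have the same joint law under both priors.

The two data laws therefore arise by applying one Markov kernel to $N$ and to $N+\ell$. For a unimodal law on the integers, the total variation distance from its unit shift equals its largest atom. A Poisson law with mean $\lambda$ has atoms of at most $\lambda^{-1/2}$. So the distance between the data laws is at most
$$
\ell\,\lambda_v(k)^{-1/2}\le2\alpha=c_2/2.\tag{S9}
$$

*Step 3: the effects differ.* Under $P_0$, $\Delta=0$. Under $P_1$,
$$
\Delta=\operatorname{ave}_iB_{u(i)}\{1-F_{u(i)}(x^i)\},
$$
where $x^i$ agrees with $z$ outside $S_i$ and is specified by the contrast inside $S_i$.

Put $k'=|x^i\cup u(i)|\le k+m$. Either $k'\le k_{v(k')}$, or $v(k')=r$ and $k'\le k_r+m$. In both cases $q\lambda_{v(k')}(k')\le\rho^{-m}\le2^m$. Hence
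$$
\operatorname{pr}\{F_{u(i)}(x^i)=0\}=\exp\{-q\lambda_{v(k')}(k')\}\ge c_1 .
$$
It follows that $E_1\Delta\ge c_1\beta$. Also,
$$
E_1\Delta^2\le E(\operatorname{ave}_iB_{u(i)})^2\le\beta^2+\beta L/n\le(1+L)\beta^2 .
$$
Let $t=c_1\beta/4$, so that $t\ge c\,b^{-1/2}$. The Paley–Zygmund inequality gives $P_1(\Delta\ge2t)\ge c_2$.

*Step 4: conclusion.* For any estimator, still conditionally on $Z=z$, (S9) gives
$$
\begin{aligned}
&P_0(|\widehat\Delta-\Delta|\ge t)+P_1(|\widehat\Delta-\Delta|\ge t)\\
&\qquad\ge P_0(|\widehat\Delta|\ge t)+P_1(\Delta\ge2t)-P_1(|\widehat\Delta|\ge t)\ge c_2/2 .
\end{aligned}
$$
Integrate over $z$ with $|z|\in\mathcal W$. The supremum over $\mathcal M_V$ is at least the average over the two priors, which is at least $c_2\,\kappa(V,b)/8$. ∎

## S6 The proof of Corollary 1

Part (a) follows from Theorem 3, Theorem 4 with $b=1$, and the bound $\kappa_V\ge\min\{1,V/(n+1)\}$.

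For part (b), Hoeffding's inequality gives Assumption 1(b) with $\eta=1/8$ and $n$ large. Binomial probabilities with parameter in $[1/4,3/4]$ are at most $C/\sqrt n$. Their integral over the parameter in $[0,1]$ is $1/(n+1)$. Thus
$$
\kappa_1\le\min\Big\{\frac C{\sqrt n},\frac1{h(n+1)}\Big\}\le\frac Cs,\qquad\kappa_V\le\frac{CV}s .
$$
Conversely, the standard deviation of $K$ is at most $s$. So $K$ lies in an interval of length $4s$ with probability at least $3/4$. Cutting this interval into blocks of $Vb$ integers shows that
$$
\kappa(V,b)\ge c\min(1,Vb/s).
$$
Taking $b=1$ gives the order of $\kappa_V$. The upper tail bound follows from Theorem 3 and Markov's inequality. The lower tail bound follows from Theorem 4 with $b=\lfloor c^2/x^2\rfloor$, where $c\le1$ is the constant in that theorem. ∎

## S7 The proof of Proposition 1

Condition on $\Pi=t$. Let $h_i=R_i(a,\cdot)$, $\xi_i=\mathbb I(Z_{S_i}=a)/\pi^t(a)-1$ and $\Psi_i=\xi_i\{h_i(Z_{-S_i})-1/2\}$. The error is $\operatorname{ave}_i\Psi_i$, and $E(\Psi_i\mid Z_{-S_i})=0$.

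Write $\sigma^2=E\xi_i^2=\{1-\pi^t(a)\}/\pi^t(a)$ and $\partial_uh(z)=h(z\cup u)-h(z\setminus u)$. Then $E\Psi_i^2\le\sigma^2/4$. For $u\notin S_i$,
$$
E(Q_u\Psi_i)^2=\sigma^2t(1-t)E_t(\partial_uh_i)^2\le\frac{\sigma^2}4E_t|\partial_uh_i| .
$$
The first inequality of Lemma S2, the Efron–Stein inequality and the disjointness of the groups give
$$
\sigma^{-2}E_t(\operatorname{ave}_i\Psi_i)^2\le\frac1{4M}\Big(1+\operatorname{ave}_i\sum_{u\notin S_i}E_t|\partial_uh_i|\Big).
$$
With $n'=n-m$, we have $\int_0^1t^{l-1}(1-t)^{n'-l}dt=1/\{l\binom{n'}l\}$. Hence, by (S2),
$$
\int_0^1\sum_{u\notin S_i}E_t|\partial_uh_i|\,dt=\sum_lv_{h_i}(l)\le V .
$$
Integrating against the density of $\Pi$ completes the proof. ∎

## S8 The proof of Proposition 2

Here the $Y_i(d)$ are constants. The $i$th summand of $\widehat A(d)$ is
$$
W_i=Y_i(d)\,\mathbb I(D_{S_i}=d)\prod_{u\in S_i}\frac{(-1)^{Z_u+d_u}}{t^{Z_u}(1-t)^{1-Z_u}} .
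$$
Condition on the vector $\theta$ of Section S2. It determines $D$, and the $Z_u$ remain independent. If $\theta_u\in(0,1-\delta_u)$, then $Z_u$ is still Bernoulli$(t)$ and its factor has mean zero. If $\theta_u\in I_u^z$, then $Z_u=D_u=z$. Hence
$$
E(W_i\mid\theta)=\frac{Y_i(d)}{\pi^t(d)}\prod_{u\in S_i}\mathbb I(\theta_u\in I_u^{d_u}).
$$
This depends only on $\theta_{S_i}$ and has mean $\gamma Y_i(d)$.

For disjoint groups, $W_i$ and $W_j$ are independent given $\theta$, and their conditional means are independent. They are therefore uncorrelated. The summands are bounded, and at most a fraction $mL/n$ of pairs intersect. Thus $E\{\widehat A(d)-\gamma\mu(d)\}^2\le C/n$. The same bound holds for $\widehat G(d)-\gamma$, and (S3) gives the result. ∎

## S9 The proof of Proposition 3

In a separable group, the sum defining $w_i(d)$ factors over the members. Each factor is the change in that member's treatment when its own instrument goes from zero to one. By Lemma S1, each factor is zero or one, so $w_i(d)=J_i$. In any other group, $J_i=0$ and $|w_i(d)|\le2^m$. Hence
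$$
|\operatorname{ave}_iw_i(d)Y_i(d)-\bar J\mu_{\rm co}(d)|\le2^m\varphi,\qquad|\operatorname{ave}_iw_i(d)-\bar J|\le2^m\varphi .
$$
Combine these bounds with (S7) and with its version for $y_i\equiv1$. Then apply (S3) with $G=\bar J$. The complement of $\mathcal K$ contributes at most $1/n$. ∎
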